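\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\comp}{\mathrm{ComP}}
\newcommand{\defier}{\mathrm{DeF}}
\newcommand{\at}{\mathrm{At}}
\newcommand{\nt}{\mathrm{Nt}}
\newcommand{\indes}{\mathrm{Ind}}
\newcommand{\cat}{\mathrm{Cat}}
\newcommand{\Jump}{\mathcal{J}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Si}{Si}
\DeclareMathOperator{\spn}{span}

\title{Effect Identification with Indecisive Units in the Multi-Score Regression Discontinuity Design: An Exact Threshold and Minimax Rates}
\author{Claude}
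\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \textit{multi-score regression discontinuity design (MRD)}, treatment is assigned by a Boolean rule $T$ in several cutoffs. Schwarz et al.\ (2025) identify the complier effect at the cutoff under the assumption that no unit is indecisive: every unit must follow $T$, follow its negation, or ignore the scores. We dispense with this assumption. Near the cutoff, each indecisive unit may apply an arbitrary measurable rule to at most $r$ smooth indices of the scores. Rules and indices are unit-specific and unobserved, and no monotonicity is imposed on them. In the absence of defiers, the complier effect is identified throughout this model if and only if $r$ is smaller than the degree $d$ of $T$ as a polynomial. With defiers, the known correction term remains valid. For AND-rules, OR-rules and their nestings, $d$ is the number of scores. The threshold extends to rules built from linearly dependent criteria. For $r\ge2$, no argument based on finitely many directional limits can give the result. We instead weight observations by the reciprocal of the product of their scores. For $1\le r<d$ the resulting estimator converges at the rate $(\log n)^{-2\lceil (d-r)/2\rceil}$, and we prove that this rate is minimax optimal.
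\end{abstract}

\noindent\textbf{Keywords:} Causal Inference, Multi-Score RDD, Complier Effect, Indecisive Units, Index Models, Minimax Rates

\section{Introduction}
Loans, admissions and rework orders are commonly granted by checking several scores against their cutoffs. The people who carry out such a rule can depart from it in many ways. They may waive a criterion, move a threshold, or let a good score make up for a poor one. An evaluation of the rule has to separate the units that follow it from those that respond to the same scores in some other manner.

\citet{schwarz} provide a language for this problem in the multi-score regression discontinuity design (MRD). Next to compliers, defiers, alwaystakers and nevertakers, they introduce the \emph{indecisive} units, which comprise all remaining behavior. Their main theorem identifies the complier effect at the cutoff when this fifth category is empty. Each of the departures listed above makes a unit indecisive, and so does the ``reasonable operator'' of their own manufacturing application.

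This paper determines how complex indecisive behavior may be before identification is lost. The answer compares two integers. The \emph{rank} of a unit is the number of smooth indices through which its decision depends on the scores near the cutoff. The \emph{degree} $d$ of the assignment rule is its degree as a polynomial in the cutoff indicators. Suppose that indecisive units have rank at most $r$. If $r<d$, the formula of \citet{schwarz} holds once the jump in the outcome is replaced by a suitable weighted contrast (Theorem~\ref{thm:main}). If $r\ge d$, even the sign of the effect may be unidentified (Theorem~\ref{thm:converse}). For an AND-rule in $k$ scores, it is thus enough that each indecisive unit condenses the $k$ scores into $k-1$ indices of its own choosing.

This robustness has a statistical cost, which we determine up to constants. A simple instrumental variable estimator has error of order $(\log n)^{-\kappa}$, where $\kappa$ is $d-r$ rounded up to an even number. For $r\geq 1$, no estimator does better in the worst case (Theorem~\ref{thm:rate}).

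Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:theory} contains the identification results, and Section~\ref{sec:app} applies them to models of operator behavior. Section~\ref{sec:est} treats estimation, and Section~\ref{sec:concl} closes the paper. Proofs not given in the text are in the appendix.

\section{Related Literature}\label{sec:lit}
The complier interpretation of fuzzy discontinuity designs is due to \citet{hahn}, who build on \citet{imbens}. \citet{papay} carried the design over to several scores. \citet{choi18} separated the effect of crossing all cutoffs from the partial effects of crossing some of them by a local difference in differences, and \citet{choi23} gave monotonicity conditions under which the fuzzy version has a complier interpretation. Mixed differences of this kind remove units that ignore one of the original scores, and they are the starting point for our contrast. The framework and the target parameter of this paper are those of \citet{schwarz}.

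In the instrumental variable literature, \citet{lee} expand a Boolean selection rule as a polynomial and isolate a leading term by a mixed derivative. We take the notion of degree from them. In their model all units apply the same Boolean rule to the same indices and differ only in their thresholds. \citet{gautier} allow a unit-specific linear index, with every unit following a single threshold rule. For instruments with finite support, \citet{goff} shows that a subgroup effect is identified without outcome restrictions exactly when a linear contrast of potential treatments isolates the subgroup. \citet{navjeevan} give abstract conditions of a related kind that also cover continuous instruments. Such criteria leave open whether suitable contrasts exist in a given model. In ours, no finite contrast exists once $r\ge2$ (Proposition~\ref{prop:rays}).

Two of our tools come from other fields. Linearly dependent forms satisfy polynomial relations among their signs \citep{vg}; see also \citet{dorpalen}. Lemma~\ref{lem:key} is an analytic counterpart of these relations, and the proof of Theorem~\ref{thm:composite} uses the broken circuits and flags of that theory. Our lower bound uses the Fourier representation of a function as a mixture of ridge functions, as in \citet{barron}. In a related vein, \citet{kumar} shows that the indicator of a box is not a shallow ReLU network of finite norm. We need matching upper and lower growth rates, for arbitrary functions of several indices.

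Relative to this work, the paper makes two contributions. It finds the exact threshold for identification when both the indices and the rules applied to them vary freely across indecisive units. It also finds the minimax rate of estimation below that threshold.

\section{Identification Strategies with Indecisive Units}\label{sec:theory}
We begin with an example and then define degree and rank. After that, we derive the identification formula and show that its rank condition cannot be relaxed. The last subsection computes the degree of compound rules.

\subsection{Problem description}
Let treatment be assigned when three scores are all positive, and let some units instead take it when $x_1+x_2+x_3>0$. Comparing the directions $(1,1,1)$ and $(-1,-1,-1)$ counts these units as compliers. The triple difference over the eight directions $(\pm1,\pm1,\pm1)$ gives weight $1$ to compliers and weight $-2$ to these units. A different contrast could remove this particular behavior, but the analyst does not know which behaviors are present. We need a single procedure that removes all of them.

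\subsection{Setup}
Throughout, $\|\cdot\|$ is the maximum norm for vectors, the induced norm for matrices, and the total variation norm for measures. Unit $i$ has observed scores $X_i\in\R^k$, whose density is positive near the cutoff $0$. The \emph{cutoff rule} $T\colon\R^k\to\{0,1\}$ is a Boolean function of the indicators $\ind[x_j>0]$ that depends on each of them. Further variables $U_i$, possibly unobserved, enter the implemented treatment
\[
D_i=D(X_i,U_i)\in\{0,1\},
\]
where $D$ is Borel. In the notation of \citet{schwarz}, $X_i$ is $X_i^T$ and $U_i$ is $X_i^{\perp T}$. We observe $(X_i,D_i,Y_i)$ with $Y_i=Y_i(D_i)$. A \emph{model} consists of $D$, the law of $X_i$, and conditional laws of $(U_i,Y_i(0),Y_i(1))$ given $X_i=x$ under which the outcomes have finite means. We write $\mu_V(x)=\E(V_i\mid X_i=x)$ for $V\in\{Y,D\}$.

Off the coordinate hyperplanes, $T$ has a unique expansion
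\begin{equation}\label{eq:expansion}
T(x)=\sum_{J\subset\{1,\dots,k\}}a_J\prod_{j\in J}\sgn x_j .
\end{equation}
\begin{definition}
The \emph{degree} $d=\deg T$ is the largest $|J|$ with $a_J\ne0$.
\end{definition}
We fix a set $S$ with $|S|=d$ and $a_S\neq0$. For the AND-rule, $d=k$ and $a_S=2^{-k}$.

\subsection{Unit Categorization}
A unit with $U_i=u$ follows the rule $D_u=D(\cdot,u)$. As in \citet[Definition 3]{schwarz}, it is a complier ($\comp$), defier ($\defier$), alwaystaker ($\at$) or nevertaker ($\nt$) if $D_u$ equals $T$, $1-T$, $1$ or $0$, respectively. Otherwise it is indecisive ($\indes$). We regard the categories as measurable sets of values of $u$ and put
\[
p_\cat(x)=\Pr(U_i\in\cat\mid X_i=x),\qquad
g_\cat(x)=\E\big((Y_i(1)-Y_i(0))\ind[U_i\in\cat]\mid X_i=x\big).
\]
We suppose that $p_\comp(0)>0$. The target is the complier effect at the cutoff,
\[
\tau=\E\big(Y_i(1)-Y_i(0)\mid X_i=0,\ U_i\in\comp\big)=g_\comp(0)/p_\comp(0).
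\]
The next definition grades the indecisive category.

\begin{definition}
A rule $\varphi\colon\R^k\to\{0,1\}$ has \emph{rank at most $r$} if $\varphi=h\circ\psi$ on some neighborhood of $0$, where $h$ is Borel and $\psi$ is a $C^1$ map into $\R^s$, $s\le r$, whose Jacobian $\psi'(0)$ has rank $s$.
\end{definition}
Rank zero means constant near the cutoff. The function $h$ need not be monotone or regular in any way. The condition on the Jacobian is needed for the notion to have content, since the AND-rule is a function of the single $C^1$ index $\prod_j\max(x_j,0)^2$.

The indices can be made linear by a change of coordinates. Normalize $\psi(0)=0$, let $A=\psi'(0)$ have right inverse $A^+$, and put $\Phi(x)=x+A^+(\psi(x)-Ax)$. Then $A\Phi=\psi$. After padding $A$ with zero rows, we have near $0$
\begin{equation}\label{eq:chart}
\varphi(x)=h(A\Phi(x)),\qquad A\in\R^{r\times k},\quad \Phi\in C^1,\quad \Phi(0)=0,\quad \Phi'(0)=I,
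\end{equation}
with a Borel function $h\colon\R^r\to\{0,1\}$.

\subsection{Effect Identification}
Theorem 1 of \citet{schwarz} assumes that $\indes=\emptyset$, that the shares $p_\cat$ are constant near $0$, and that the mean potential outcomes of each category are continuous near $0$. For directions $x^\pm$ with $T(x^+)=1$ and $T(x^-)=0$, it states that
\begin{equation}\label{eq:old}
\tau=\frac{\lim_{\lambda\downarrow0}\mu_Y(\lambda x^+)-\lim_{\lambda\downarrow0}\mu_Y(\lambda x^-)}{p_\comp(0)}-C,
\qquad C\coloneqq-\frac{g_\defier(0)}{p_\comp(0)}.
\end{equation}
To include indecisive units, we describe their composition and their gains by the finite measures
\[
\Pi_x(B)=\Pr(U_i\in B\cap\indes\mid X_i=x),\qquad
\Gamma_x(B)=\E\big((Y_i(1)-Y_i(0))\ind[U_i\in B\cap\indes]\mid X_i=x\big).
\]

\begin{assumption}[Continuity]\label{ass:cont}
The function $\mu_0(x)=\E(Y_i(0)\mid X_i=x)$ and the functions $p_\cat$ and $g_\cat$ for $\cat\in\{\comp,\defier,\at\}$ are continuous at $0$. Moreover, $\|\Pi_x-\Pi_0\|\to0$ and $\|\Gamma_x-\Gamma_0\|\to0$ as $x\to0$.
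\end{assumption}

\begin{assumption}[Rank]\label{ass:rank}
For every $u\in\indes$, the rule $D_u$ has rank at most $r$.
\end{assumption}

The indices, the function $h$ and the neighborhood may all depend on $u$, and $U_i$ may be arbitrarily related to the potential outcomes. Assumption~\ref{ass:cont} excludes sorting at the cutoff. Weak convergence of the measures would not be enough: units with the rank-one rules $\ind[x_1+u>0]$ and $U_i=\min(X_{1,i},X_{2,i})-X_{1,i}$ reproduce the AND-rule in the data.

We now define the contrast. For $L\ge1$ and $\lambda>0$, let
\[
w_L(t)=\frac{\ind[e^{-L}<|t|<1]}{2Lt},\qquad
W_L(x)=\prod_{j\in S}w_L(x_j)\prod_{j\notin S}|w_L(x_j)|,\qquad
\Delta_{L,\lambda}\varphi=\int\varphi(\lambda x)W_L(x)\,dx .
\]
Here $\lambda$ is a bandwidth, and each score is spread evenly over a range of length $L$ on the logarithmic scale. Since $w_L$ is odd and $\int|w_L|=\int w_L\sgn=1$, the contrast maps the product over $S$ in \eqref{eq:expansion} to one and every other product to zero. Hence
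\begin{equation}\label{eq:basic}
\Delta_{L,\lambda}1=0,\qquad \Delta_{L,\lambda}T=a_S,\qquad |\Delta_{L,\lambda}\varphi|\le\sup_{\|x\|<\lambda}|\varphi(x)| .
\end{equation}
The central fact is that the contrast nearly removes every bounded function of fewer than $d$ linear indices, uniformly in the function and in the indices. For $r<d$, put
\[
\kappa=2\Big\lceil\frac{d-r}{2}\Big\rceil,\qquad b_L=\Big(\frac{(r+1)\pi}{L}\Big)^{\kappa}.
\]

\begin{lemma}\label{lem:key}
Let $r<d$. For every $A\in\R^{r\times d}$ and every Borel function $h\colon\R^r\to[-1,1]$,
\[
\Big|\int_{\R^d}h(Ax)\prod_{j=1}^dw_L(x_j)\,dx\Big|\le b_L .
\]
\end{lemma}

Curved indices add an error that vanishes with the bandwidth.

\begin{lemma}\label{lem:curved}
Let $r<d$. Suppose that \eqref{eq:chart} and $\|\Phi'-I\|\le\eta$ hold on $[-2\lambda,2\lambda]^k$. Then $|\Delta_{L,\lambda}\varphi|\le b_L+c_ke^{kL}\eta$, where $c_k$ depends only on $k$.
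\end{lemma}

Since $\Phi'$ is continuous, every rule $\varphi$ of rank at most $r<d$ therefore satisfies
\begin{equation}\label{eq:kill}
\limsup_{\lambda\downarrow0}|\Delta_{L,\lambda}\varphi|\le b_L .
\end{equation}
As $b_L\to0$, a comparison with \eqref{eq:basic} shows that such a rule is neither $T$ nor $1-T$.

We apply the contrast to the observed regression. Splitting $Y_i=Y_i(0)+(Y_i(1)-Y_i(0))D_i$ by category gives
\begin{equation}\label{eq:split}
\mu_Y(x)=\mu_0(x)+g_\at(x)+g_\defier(x)+T(x)\big(g_\comp(x)-g_\defier(x)\big)+\int D_u(x)\,\Gamma_x(du).
\end{equation}
By Assumption~\ref{ass:cont}, replacing $\mu_0$, the $g_\cat$ and $\Gamma_x$ by their values at $0$ changes the right side by a term that tends to zero as $x\to0$. By \eqref{eq:basic} and Fubini's theorem,
\begin{equation}\label{eq:applied}
\Delta_{L,\lambda}\mu_Y=a_S\big(g_\comp(0)-g_\defier(0)\big)+\int\Delta_{L,\lambda}D_u\;\Gamma_0(du)+o(1)\qquad(\lambda\downarrow0).
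\end{equation}
The integrand is bounded by one. Fatou's lemma along any sequence $\lambda\downarrow0$, together with \eqref{eq:kill}, yields
\[
\limsup_{\lambda\downarrow0}\big|\Delta_{L,\lambda}\mu_Y-a_S\big(g_\comp(0)-g_\defier(0)\big)\big|\le b_L\|\Gamma_0\| .
\]
The same argument applies to $\mu_D$, with $0$, $p_\cat$ and $\Pi_x$ in place of $\mu_0$, $g_\cat$ and $\Gamma_x$. Letting $L\to\infty$ proves our main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:cont} and~\ref{ass:rank} hold with $r<\deg T$. Then the observable limits
\[
\Jump(V)\coloneqq\lim_{L\to\infty}\ \limsup_{\lambda\downarrow0}\ a_S^{-1}\Delta_{L,\lambda}\mu_V,\qquad V\in\{Y,D\},
\]
exist, with $\Jump(Y)=g_\comp(0)-g_\defier(0)$ and $\Jump(D)=p_\comp(0)-p_\defier(0)$. Consequently
\[
\tau=\frac{\Jump(Y)}{p_\comp(0)}-C,
\]
with the defier correction $C$ of \eqref{eq:old}. If $p_\defier(0)=0$, the complier share and the complier effect are identified as
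\[
p_\comp(0)=\Jump(D),\qquad \tau=\Jump(Y)/\Jump(D).
\]
\end{theorem}

Theorem~\ref{thm:main} contains \eqref{eq:old}. The hypotheses behind \eqref{eq:old} imply ours with $r=0$ and $\Pi_x=\Gamma_x=0$, and \eqref{eq:split} then shows that $\Jump(Y)$ is the difference of the two directional limits. The theorem can also be applied after discarding an observable set of non-compliers, indecisive ones included, provided that the assumptions hold for the units that remain.

\subsection{Limits of Identification}
Our negative results rest on one construction. If $T$ is close to a signed mixture of other rules, the gains of the units following those rules can offset the gains of the compliers.

\begin{lemma}\label{lem:twopoint}
Let $(D_u)$ be a jointly measurable family of rules, none equal to $T$ or $1-T$. Let $\nu\ne0$ be a finite signed measure, let $N\ge\max(1,\|\nu\|)$, and put
\[
R(x)=T(x)-\int D_u(x)\,\nu(du).
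\]
There are two models $P_+$ and $P_-$ with the following properties.
\begin{enumerate}
\item $X_i$ is uniform on $[-1,1]^k$ and independent of $(U_i,Y_i(0),Y_i(1))$, and the outcomes lie in $[0,1]$.
\item Half of the units are compliers, and the others follow rules from the family.
\item The complier effect under $P_\pm$ is $\pm1/(2N)$.
\item The two laws of $(D_i,Y_i)$ given $X_i=x$ differ by at most $|R(x)|/(2N)$ on every event.
\end{enumerate}
\end{lemma}

Both models satisfy Assumption~\ref{ass:cont} and have no defiers. Now let $r\ge d$ and $k\ge2$. By \eqref{eq:expansion}, $T$ is almost everywhere a linear combination of the parity rules $(1+\prod_{j\in J}\sgn x_j)/2$ with $|J|\le d$, which we read as cutoff rules. Each has rank at most $r$. If none of them is $T$ or $1-T$, Lemma~\ref{lem:twopoint} applies with $R=0$ almost everywhere. Otherwise $d=k$, and we write $T$ as a sum of $2^{k-1}$ indicators of orthants, none of which is $T$ or $1-T$. For $k=1$, we use a single indecisive rule that agrees with $T$ on $[-1,1]$. This proves the converse of Theorem~\ref{thm:main}.

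\begin{theorem}\label{thm:converse}
Let $r\ge\deg T$. There are two models without defiers that satisfy Assumptions~\ref{ass:cont} and~\ref{ass:rank}, generate the same law of $(X_i,D_i,Y_i)$, and have nonzero complier effects of opposite sign.
\end{theorem}

The construction also shows why Theorem~\ref{thm:main} has to use infinitely many directions.

\begin{prop}\label{prop:rays}
Let $2\le r<\deg T$, and let $x^1,\dots,x^m\in\R^k$ have nonzero coordinates. There are two models without defiers that satisfy Assumptions~\ref{ass:cont} and~\ref{ass:rank}, have complier effects $1/2$ and $-1/2$, and give the same law of $(D_i,Y_i)$ given $X_i=x$ for all $x$ in an open cone containing $x^1,\dots,x^m$.
\end{prop}

\subsection{Inheritance}
The degree of a compound rule can be read off from its parts.

\begin{prop}\label{prop:degree}
\begin{enumerate}
\item If $G$ and $H$ are nonconstant cutoff rules in disjoint sets of scores, then $\deg(1-G)=\deg G$ and $\deg(G\land H)=\deg(G\lor H)=\deg G+\deg H$.
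\item For $1\le m\le k$, the rule ``at least $m$ of the $k$ scores are positive'' has degree $k$.
\item Every cutoff rule that depends on at least two scores has degree at least two.
\end{enumerate}
\end{prop}

Thus any formula in AND, OR and NOT that uses each score once tolerates rank $k-1$, and every rule with $k\ge2$ tolerates arbitrary single-index behavior. The degree can be smaller than $k$: the rule ``all three scores have the same sign'' has degree two \citep[Example 3]{lee}.

Subrules may also overlap, as when a rule checks two scores and their sum. Some combinations of criteria then never occur, and a mixed difference over all criteria is unavailable. The threshold persists in this setting, with the categories defined as before.

\begin{theorem}\label{thm:composite}
Let $\ell_1,\dots,\ell_m$ be nonzero linear forms on $\R^k$. Let $T$ be a Boolean function of the indicators $\ind[\ell_j(x)>0]$ that is not almost everywhere constant. Let $d$ be the least degree of a polynomial in $\sgn\ell_1,\dots,\sgn\ell_m$ that equals $T$ almost everywhere.
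\begin{enumerate}
\item There are a set $S$ of $d$ coordinates, a number $a\ne0$ and invertible matrices $B_L$, determined by the rule alone, such that Theorem~\ref{thm:main} holds for $r<d$ with $a^{-1}\Delta_{L,\lambda}(\mu_V\circ B_L)$ in place of $a_S^{-1}\Delta_{L,\lambda}\mu_V$.
\item For $r\ge d$, the conclusion of Theorem~\ref{thm:converse} holds.
\end{enumerate}
\end{theorem}

\section{Application to Operator Models}\label{sec:app}
In the LED production studied by \citet{schwarz}, a lot is assigned to rework when a distance score $x_1$ and a yield score $x_2$ are both positive. A human operator takes the final decision. Here $d=2$, so rank one is admissible. We maintain Assumption~\ref{ass:cont}.

\paragraph{The reasonable operator}
This operator, introduced in that paper, corrects the yield score by private information $u$ and follows $D_u(x)=\ind[x_1>0]\,\ind[x_2+u>0]$. Every lot with $u\ne0$ is indecisive, so \eqref{eq:old} does not apply. Near the cutoff, however, $D_u=\ind[x_1>0]$ for $u>0$ and $D_u=0$ for $u<0$. Theorem~\ref{thm:main} identifies the complier effect whenever compliers have a positive share. Both local rules ignore $x_2$, so in this case an ordinary double difference would also remove them.

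\paragraph{The compensating operator}
This operator merges the two scores into a smooth quality index $\psi_u$ with $\psi_u'(0)\ne0$ and reworks the lot when the index falls into a Borel set, such as a half-line or a tolerance band. Index and set may change from lot to lot and may be related to the gain from rework. These rules have rank at most one. Theorem~\ref{thm:main} therefore covers any mixture of compensating operators, reasonable operators, compliers, alwaystakers and nevertakers, without knowledge of which lot was handled in which way.

\section{Estimation}\label{sec:est}
\subsection{Set-Up}
We observe $n$ independent copies of $(X_i,D_i,Y_i)$, and $T$ is again a cutoff rule. Uniform statements require quantitative versions of the assumptions. Fix $\beta\in(0,1]$ and $M\ge2^k$. Let $\mathcal P_r$ be the class of models that satisfy Assumptions~\ref{ass:cont} and~\ref{ass:rank} and the following conditions.
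\begin{enumerate}
\item The outcomes lie in $[0,1]$, there are no defiers, and $p_\comp(0)\ge1/M$.
\item The density $f$ of $X_i$ satisfies $1/M\le f(0)\le M$. For $\|x\|\le1$, the density and each function and measure in Assumption~\ref{ass:cont} differ from their values at $0$ by at most $M\|x\|^\beta$.
\item For each $\rho\in(0,1]$ and all $u$ outside a set of $\Pi_0$-measure at most $M\rho^\beta$, the rule $D_u$ has a representation \eqref{eq:chart} on $[-\rho,\rho]^k$ with $\|\Phi'(x)-I\|\le\|x\|/\rho$.
\end{enumerate}
The last condition limits the share of units whose index structure is visible only very close to the cutoff. It always holds for globally linear indices. Below, $c$ and $c'$ denote positive constants that depend only on $T$, $r$, $\beta$ and $M$ and may change from line to line.

\subsection{Estimator}
Let $1\le r<d$. We use $Z_i=\lambda^{-k}W_L(X_i/\lambda)$ as an instrument and define
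\[
\hat\tau=\frac{\sum_iZ_iY_i}{\sum_iZ_iD_i},\qquad \lambda=n^{-1/(2k)},\qquad L=\frac{\log n}{8k^2},
\]
truncated to $[-1,1]$ and set to zero if the denominator vanishes. When $d=k$, the instrument is proportional to $1/(X_{1,i}\cdots X_{k,i})$ on its window. The estimator does not depend on $r$, $\beta$ or $M$.

Let $n$ be so large that $L\ge1$ and $\lambda\le1/4$, and note that $e^{kL}=\lambda^{-1/4}\le n^{1/8}$. Write $\hat m_V=n^{-1}\sum_iZ_iV_i$. Since $f\le2M$ on the window and $\int W_L^2\le e^{kL}$,
\[
\operatorname{Var}(\hat m_V)\le 2Me^{kL}/(n\lambda^{k})\le2Mn^{-3/8}.
\]
By condition 2, $\E\hat m_V=\Delta_{L,\lambda}(f\mu_V)$ is within $c\lambda^\beta$ of $f(0)\Delta_{L,\lambda}\mu_V$, and the remainder in \eqref{eq:applied} is at most $c\lambda^\beta$. Next we use condition 3 with $\rho=\lambda^{1/2}\ge2\lambda$ and Lemma~\ref{lem:curved} with $\eta=2\lambda^{1/2}$. As $|\Gamma_0|\le\Pi_0$, the integral in \eqref{eq:applied} and its analogue for $D$ are bounded in absolute value by
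\[
b_L+2c_k\lambda^{1/4}+M\lambda^{\beta/2}.
\]
All terms except $b_L$ are polynomially small in $n$. With $m_*=f(0)a_Sp_\comp(0)$, we obtain
\[
\E|\hat m_Y-\tau m_*|+\E|\hat m_D-m_*|\le c(\log n)^{-\kappa},\qquad |m_*|\ge|a_S|/M^2 .
\]
If $|\hat m_D-m_*|\le|m_*|/2$, then $|\tau|\le1$ gives $|\hat\tau-\tau|\le2(|\hat m_Y-\tau m_*|+|\hat m_D-m_*|)/|m_*|$. Otherwise $|\hat\tau-\tau|\le2\le4|\hat m_D-m_*|/|m_*|$. Hence $\E|\hat\tau-\tau|\le c(\log n)^{-\kappa}$ uniformly over $\mathcal P_r$.

\subsection{Optimality}
Although $T$ is not a finite signed mixture of rules of rank $r<d$, it can be approximated by mixtures whose mass grows very slowly.

\begin{lemma}\label{lem:approx}
Let $1\le r<d$ and $\Lambda\ge3$. There are a jointly measurable family of rules $D_u(x)=h_u(A_ux)$ with $A_u\in\R^{r\times k}$ and a signed measure $\nu$ such that
\[
\|\nu\|\le c(\log\Lambda)^\kappa,\qquad
\int_{[-1,1]^k}\Big|T(x)-\int D_u(x)\,\nu(du)\Big|\,dx\le c\,\frac{\log\Lambda}{\Lambda}.
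\]
\end{lemma}

These rules differ from $T$ and $1-T$ by \eqref{eq:kill}. For large $n$, apply Lemma~\ref{lem:twopoint} to them with $\Lambda=n^2$ and $N=c(\log n)^\kappa$. The two models belong to $\mathcal P_r$. Their laws for a sample of size $n$ differ on every event by at most $n\cdot c(\log n)/n^2\le1/2$, so the minimum of the two sample densities has mass at least $1/2$. The two effects are $1/N$ apart. By the triangle inequality, the two risks of any estimator add up to at least $1/(2N)$; this is Le Cam's two-point argument \citep[Chapter 2]{tsybakov}. We have shown the following.

\begin{theorem}\label{thm:rate}
Let $1\le r<d=\deg T$ and $\kappa=2\lceil(d-r)/2\rceil$. For all sufficiently large $n$,
\[
c'(\log n)^{-\kappa}\le\inf_{\tilde\tau}\sup_{P\in\mathcal P_r}\E_P|\tilde\tau-\tau|\le\sup_{P\in\mathcal P_r}\E_P|\hat\tau-\tau|\le c(\log n)^{-\kappa},
\]
where the infimum runs over all estimators. The lower bound holds even if all indices are linear and the scores are uniform and independent of $(U_i,Y_i(0),Y_i(1))$.
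\end{theorem}

For the rework rule with arbitrary single-index operators, the rate is $(\log n)^{-2}$. The exponent moves in steps of two. For instance, with an AND-rule in three scores, rank two is no harder than rank one.

\section{Conclusion}\label{sec:concl}
The complier effect in a multi-score design can be identified in the presence of indecisive units. What matters is whether they use fewer indices than the degree of the assignment rule. Below this threshold one family of weights removes all of them, and at the threshold they can imitate the compliers exactly.

Two limitations remain. As in \citet{schwarz}, the defier correction is not identified from the data, so point identification requires that no units follow exactly the negation of $T$. Moreover, the worst-case rate is logarithmic. Theorem~\ref{thm:rate} shows that faster uniform rates require further knowledge of how operators depart from the rule. Finding the weakest restrictions that give polynomial rates is a natural next question.

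\appendix
\section{Proofs}
\subsection{Effect identification}
\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write $w=w_L$, $\delta=e^{-L}$ and $\theta=(r+1)\pi/L$. The integral is at most one in absolute value, so we may assume $\theta\le1$.

\emph{Step 1: a conjugate kernel of small mass.} For $a>0$, the map $z\mapsto(a+z)/(a-z)$ preserves the open upper half-plane. Let $l_a(z)$ be its logarithm with imaginary part in $(0,\pi)$, and put
\[
F(z)=\frac{l_\delta(z)-l_1(z)}{2\pi Lz}.
\]
We have $l_a(z)=2z/a+O(|z|^3)$ at zero and $l_a(z)=\im\pi+O(1/|z|)$ at infinity. Thus $F$ is holomorphic in the upper half-plane and is $O(|z|^{-2})$ at infinity. It extends continuously to the real line, apart from logarithmic singularities at $\pm\delta$ and $\pm1$. For real $t$,
\[
l_a(t)=\log\Big|\frac{a+t}{a-t}\Big|+\im\pi\ind[|t|>a].
\]
Hence $F=\tilde w+\im w$ almost everywhere on $\R$, with $\tilde w$ real. The function $t^{-1}\log|(a+t)/(a-t)|$ is even and nonnegative. By scaling and the substitution $t\mapsto1/t$, its integral over $\R$ is
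\[
4\int_0^1\log\frac{1+t}{1-t}\,\frac{dt}{t}=8\sum_{j\ge0}(2j+1)^{-2}=\pi^2 .
\]
Therefore $\int|\tilde w|\le\pi/L$.

\emph{Step 2: an exact cancellation.} Let $m>r$ and $A\in\R^{r\times m}$. Choose $v\ne0$ with $Av=0$ whose support $K$ has at most $r+1$ elements. Reflecting a coordinate changes the sign of a column of $A$ and, as $w$ is odd, the sign of the integral to be bounded. So we may assume that $v_j>0$ for all $j\in K$. For real $x$, the function $z\mapsto\prod_{j\in K}F(x_j+zv_j)$ is then holomorphic in the upper half-plane and is $O(|z|^{-2})$. It has finitely many singularities on the real line, where it grows at most like a power of a logarithm. Cauchy's theorem on indented semicircles gives
\[
\int_\R\prod_{j\in K}F(x_j+tv_j)\,dt=0 .
\]
The function $h(Ax)$ is constant on lines parallel to $v$, and $F$ is integrable on $\R$. By Fubini's theorem, $\int h(Ax)\prod_{j\in K}F(x_j)\,dx_K=0$ for all values of the other coordinates. We substitute $F=\im(w-\im\tilde w)$, divide by $\im^{|K|}$, take real parts, and integrate the other coordinates against $w$. This yields
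\begin{equation}\label{eq:circuit}
\sum_{E\subset K,\ |E|\text{ even}}(-1)^{|E|/2}\int_{\R^m}h(Ax)\prod_{j\in E}\tilde w(x_j)\prod_{j\notin E}w(x_j)\,dx=0 .
\end{equation}

\emph{Step 3: induction.} For $m\ge0$, let $N_m$ be the supremum of $|\int h(Ax)\prod_{j\le m}w(x_j)\,dx|$ over $A\in\R^{r\times m}$ and Borel $h$ with $|h|\le1$. Let $\kappa_m=2\lceil(m-r)/2\rceil$. We claim that $N_m\le\theta^{\kappa_m}$. For $m\le r$ this holds because $N_m\le1$ and $\kappa_m\le0$. For $m>r$, solve \eqref{eq:circuit} for the term with $E=\emptyset$. In a term with $|E|=2q$, fixing the coordinates in $E$ only translates $h$. That term is therefore at most $(\pi/L)^{2q}N_{m-2q}$ in absolute value. Since $\binom{|K|}{2q}\le(r+1)^{2q}/(2q)!$ and $\kappa_{m-2q}=\kappa_m-2q$,
\[
N_m\le\sum_{q\ge1}\frac{\theta^{2q}}{(2q)!}\,\theta^{\kappa_m-2q}=(\cosh1-1)\,\theta^{\kappa_m}\le\theta^{\kappa_m}.
\]
The case $m=d$ is the lemma.
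\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curved}]
Taking $c_k\ge2$, we may assume $\eta\le1/2$. Let $Q=[-2,2]^k$, $\Psi(x)=\Phi(\lambda x)/\lambda$ and $H(y)=h(\lambda Ay)$. Then $\Delta_{L,\lambda}\varphi=\int_Q(H\circ\Psi)W_L$. Fixing the coordinates outside $S$ and applying Lemma~\ref{lem:key} gives $|\int HW_L|\le b_L$.

On $Q$, the map $\Psi-\mathrm{id}$ is $\eta$-Lipschitz and bounded by $2\eta\le1$. So $\Psi$ is injective, and $\det\Psi'>0$. Its image contains each $y\in[-1,1]^k$, because $x\mapsto y+x-\Psi(x)$ is a contraction of $Q$ into itself. The substitution $y=\Psi(x)$ in $\int HW_L$ now gives
\[
\Big|\Delta_{L,\lambda}\varphi-\int HW_L\Big|\le\int_Q|W_L-W_L\circ\Psi|+\int_Q|W_L\circ\Psi|\,|\det\Psi'-1| .
\]
Each factor of $W_L$ is bounded by $e^L/2$ and has total variation at most $2e^L$. Its oscillation over $[t-2\eta,t+2\eta]$ thus has integral at most $8\eta e^L$ in $t$. Replacing one factor at a time bounds the first term by $8k\eta e^L(2e^L)^{k-1}$. The eigenvalues of $\Psi'$ lie within $\eta$ of one, so $|\det\Psi'-1|\le(1+\eta)^k-1\le2^k\eta$. The second term is therefore at most $(2e^L)^k2^k\eta$.
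\end{proof}

\subsection{Limits of identification}
\begin{proof}[Proof of Lemma~\ref{lem:twopoint}]
Let $\sigma=d\nu/d|\nu|\in\{-1,1\}$. Draw $X_i$ uniformly and independently of everything else. Set $Y_i(0)=1/2$, and let $Y_i(1)$ be Bernoulli. With probability $1/2$, the unit is a complier and $Y_i(1)$ has mean $1/2\pm1/(2N)$. Otherwise $U_i$ is drawn from $|\nu|/\|\nu\|$, and $Y_i(1)$ has conditional mean $1/2\mp\sigma(U_i)\|\nu\|/(2N)$. All these means lie in $[0,1]$, and the first three properties hold.

The probability $\mu_D(x)$ is the same in both models, and $Y_i=1/2$ whenever $D_i=0$. Moreover,
\[
P_\pm(D_i=1,\,Y_i=1\mid X_i=x)=\frac{\mu_D(x)}2\pm\frac{R(x)}{4N}.
\]
The two laws thus differ only by moving mass $|R(x)|/(2N)$ between the points $(1,1)$ and $(1,0)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rays}]
Choose $A\in\R^{2\times k}$ such that $Ax^a\ne0$ for all $a$, and such that $Ax^a$ and $Ax^b$ are linearly independent whenever $x^a$ and $x^b$ are. Almost every $A$ qualifies, since each requirement fails only on the zero set of a nonzero polynomial. Two images then lie on the same ray only if the two directions do, and in that case $T$ takes the same value on both. Surround the distinct image rays by disjoint open sectors. Let $h$ equal $T(x^a)$ on the sector containing $Ax^a$, and zero outside the sectors.

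The rule $h(Ax)$ has rank at most two, so it is neither $T$ nor $1-T$ by \eqref{eq:kill}. It agrees with $T$ on an open cone around each $x^a$. Apply Lemma~\ref{lem:twopoint} with $N=1$ and the unit mass at this rule.
\end{proof}

\subsection{Inheritance}
\begin{proof}[Proof of Proposition~\ref{prop:degree}]
Negation changes the signs of the nonconstant coefficients. The coefficients of $G\land H=GH$ are the products of those of $G$ and $H$, because the scores are disjoint. De Morgan's law gives the claim for $G\lor H$. For the second statement,
\[
2^ka_{\{1,\dots,k\}}=\sum_{j\ge m}(-1)^{k-j}\binom kj=(-1)^{k-m}\binom{k-1}{m-1}\neq0 .
\]
Finally, an affine function of the signs with two nonzero slopes takes at least three values, so it is not a rule.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:composite}]
Write $s_J=\prod_{j\in J}\sgn\ell_j$. All identities are understood off the hyperplanes $\ell_j=0$. Call $J\subset\{1,\dots,m\}$ \emph{reduced} if there is no $j\in\{1,\dots,m\}$ with $\ell_j\in\spn\{\ell_q:q\in J,\ q>j\}$. The forms in a reduced set are linearly independent, and subsets of reduced sets are reduced. Moreover,
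\begin{equation}\label{eq:min}
\min J=\min\{j:\ell_j\in\spn(\ell_q:q\in J)\}\qquad\text{for every nonempty reduced }J.
\end{equation}

\emph{Step 1: reduction.} Suppose that $J$ is not reduced. Then there is a relation $\sum_{q\in K}v_q\ell_q=0$ with all $v_q\ne0$, $j=\min K$ and $K\setminus\{j\}\subset J$. The signs $\sigma_q=\sgn(v_q\ell_q)$ cannot all agree, so $\prod_{q\in K}(1+\sigma_q)=\prod_{q\in K}(1-\sigma_q)=0$. Thus the products $\prod_{q\in E}\sigma_q$ sum to zero over the subsets $E\subset K$ of even size, and also over those of odd size.

If $j\in J$, the relation containing $E=K$ expresses $s_J$ through products of lower degree. If $j\notin J$, the relation containing $E=K\setminus\{j\}$ expresses $s_J$ through products of lower degree and products of equal degree with a smaller sum of indices. This process terminates, so $T=\sum_J\alpha_Js_J$ over reduced sets with $|J|\le d$. By minimality of $d$, some reduced set $J_*=\{j_1<\dots<j_d\}$ has a coefficient $a\coloneqq\alpha_{J_*}\neq0$.

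\emph{Step 2: choice of coordinates.} Let $V_p=\spn(\ell_{j_p},\dots,\ell_{j_d})$ and $V_{d+1}=\{0\}$. Take a basis $y_1,\dots,y_k$ of linear forms with $y_{k-d+p}=\ell_{j_p}$, and let $S=\{k-d+1,\dots,k\}$. Define $B_L$ by $y_q(B_Lx)=\varepsilon^qx_q$. Let $q(j)$ be the first index with a nonzero coefficient in the expansion of $\ell_j$ in this basis. Then $q(j)=k-d+p$ exactly when $\ell_j\in V_p\setminus V_{p+1}$. Choose $\varepsilon=\varepsilon(L)>0$ so small that this first term dominates whenever $e^{-L}\le|x_q|\le1$ for all $q$. On the support of $W_L$ we then have $\sgn\ell_j(B_Lx)=\pm\sgn x_{q(j)}$, with a sign that does not depend on $x$.

It follows that $\Delta_{L,\lambda}(s_{J_*}\circ B_L)=1$. Let $J$ be any reduced set with $|J|\le d$ and $\Delta_{L,\lambda}(s_J\circ B_L)\ne0$. Then $j\mapsto q(j)$ maps $J$ bijectively onto $S$, so $J$ has exactly one form in each $V_p\setminus V_{p+1}$. These forms span $V_1$, and \eqref{eq:min} gives $\min J=j_1$. The remaining forms span $V_2$, and repeating the argument gives $J=J_*$. Hence $\Delta_{L,\lambda}(T\circ B_L)=a$ for all $L$ and $\lambda$.

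\emph{Step 3: conclusion.} Composition with an invertible matrix preserves the rank of a rule. So \eqref{eq:kill} holds for each $D_u\circ B_L$ with $u\in\indes$, with the same bound $b_L$. Since $B_L$ is fixed while $\lambda\downarrow0$, the derivation of Theorem~\ref{thm:main} from \eqref{eq:split} goes through unchanged.

For $r\ge d$, write $T$ as a linear combination of the rules $\ind[s_J>0]$ with $|J|\le d$, which have rank at most $r$. If one of them equals $T$ or $1-T$, alter it outside $[-1,1]^k$ so that it becomes indecisive. Lemma~\ref{lem:twopoint} then applies with $R=0$ almost everywhere on the cube.
\end{proof}

\subsection{Estimation}
\begin{proof}[Proof of Lemma~\ref{lem:approx}]
A function with $|\varphi|\le2$ satisfies $\varphi=-2+\int_{-2}^2\ind[\varphi>t]\,dt$. It is thus a signed mixture, of mass at most six, of rules in the same indices. Hence it suffices to approximate each product in \eqref{eq:expansion} by a mixture of functions of $r$ linear forms that are bounded by two. Products with $|J|\le r$ are already of this type. If $|J|>r$, we keep $r-1$ factors as they are and approximate the product of the other $m=|J|-r+1$ factors by a mixture of functions of one linear form. Label these $m$ coordinates $1,\dots,m$.

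The sine integral $\Si(y)=\int_0^yt^{-1}\sin t\,dt$ satisfies $0\le\Si(y)\le\min(2,y)$ and $|\Si(y)-\pi/2|\le2/y$ for $y>0$. Put
\[
s(t)=\frac2\pi\big(\Si(\Lambda t)-\Si(t/\Lambda)\big)=\frac1{\pi\im}\int_{1/\Lambda<|\xi|<\Lambda}e^{\im\xi t}\,\frac{d\xi}{\xi}.
\]
Then $|s|\le2$, and $|s(t)-\sgn t|\le\min\{3,\,2/(\Lambda|t|)+1/\Lambda\}$ for $|t|\le1$. Therefore $\prod_{j\le m}s(x_j)$ is within $c(\log\Lambda)/\Lambda$ of $\prod_{j\le m}\sgn x_j$ in $L^1([-1,1]^k)$. Furthermore,
\[
\prod_{j\le m}s(x_j)=(\pi\im)^{-m}\int_{\{1/\Lambda<|\xi_j|<\Lambda\text{ for all }j\}}e^{\im\langle\xi,x\rangle}\prod_{j\le m}\frac{d\xi_j}{\xi_j}.
\]

If $m$ is even, the symmetry $\xi\mapsto-\xi$ leaves only $\cos\langle\xi,x\rangle$. This is a mixture of the required form, with mass at most $(4\log\Lambda)^m$.

If $m$ is odd, only $\sin\langle\xi,x\rangle$ remains. Substitute $\xi=t\omega$ with $t=|\xi_1|$. The measure becomes $\omega_1\,t^{-1}dt\prod_{j\ge2}\omega_j^{-1}d\omega_j$, where $\omega_1=\pm1$ and $\Lambda^{-2}<|\omega_j|<\Lambda^2$. For fixed $\omega$, the variable $t$ runs over a possibly empty interval. The integral of $t^{-1}\sin(t\langle\omega,x\rangle)$ over this interval is a function of $\langle\omega,x\rangle$, and it is bounded by two. The remaining measure on $\omega$ has mass at most $2(8\log\Lambda)^{m-1}$.

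In both cases the exponent of $\log\Lambda$ is $2\lfloor m/2\rfloor=2\lceil(|J|-r)/2\rceil\le\kappa$. Summing over $J$ with the weights $a_J$ completes the proof.
\end{proof}

\end{document}
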